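# Learning with side information: a short proof of the PAC learning bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuusela and Ocone proved that the exponents in PAC learning bounds improve when the learner is also told the label of a transform of each training point, provided that error sets overlap little with their preimages. This paper derives their bounds, with the same or smaller constants, from one inequality. Its proof consists of expanding a product and applying the arithmetic–geometric mean and Jensen inequalities. Substituting an indicator gives the theorems on consistent algorithms, without the original correction term. Substituting an exponential gives the theorems on uniform deviations.

*Keywords:* PAC learning; Side information; Vapnik–Chervonenkis inequalities; Jensen's inequality

## 1. Introduction

In the side information model of Kuusela and Ocone [5], a training point $x$ comes with two labels: its own and that of $s(x)$, where $s$ is a known measure preserving map. Suppose that no error set $A$ meets $s^{-1}(A)$. They show that the factor $e^{-m\varepsilon}$ in the bound for consistent algorithms then becomes $e^{-2m\varepsilon}$, and that the factor $e^{-2m\varepsilon^2}$ in the uniform deviation bound becomes $e^{-8m\varepsilon^2}$. Most of the gain survives a small overlap.

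Their proofs follow Vapnik and Chervonenkis [12] and Devroye [3]. Chebyshev's inequality transfers the problem to a sample of size $m^2$. A count of permutations then handles consistent algorithms, and a comparison of sampling with and without replacement handles deviations. When overlap is allowed, a second uniform convergence theorem, involving $m^4$ points, controls the overlap in the enlarged sample. Some cases can instead be reduced to the classical bounds for the sets $A\cup s^{-1}(A)$, but this leaves the work to the proofs of those bounds.

We replace these steps by Lemma 3.3, which is proved from scratch. Its proof uses no tail estimate and no count of permutations. Its conclusion involves only the training sample and the true distribution, so the overlap in the enlarged sample never has to be controlled. Section 3 contains the complete proof of the main theorems [5, Theorems 3.1 and 3.2]. Section 4 obtains the deviation bounds from the same lemma, and Section 5 treats maps that do not preserve the measure. The only outside result needed beyond elementary inequalities is the minimax theorem, used once in Section 4.2.2. One intermediate expression printed in [5, Theorem 4.5] is not valid when read literally; see Remark A.1.

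The ingredients have precedents. The closest work is Catoni's [1,2]. Arranging the enlarged sample in rows, averaging within each row, and integrating out the extra points by convexity all appear there, as does the mixture that we call $Q$. For two-valued functions, Lemma 3.3 is essentially a special case of his PAC-Bayesian exponential inequalities. Portier [8] recently gave a short proof by Jensen's inequality of a bound for consistent algorithms. It uses a double sample and gives $2^{-m\varepsilon}$, which would lose a factor $\ln 2$ in the exponent required here. Shawe-Taylor et al. [10] and Leboeuf et al. [6] reach the full exponent with a larger ghost sample, a tail estimate for it, and a counting argument. Dividing a nonnegative score by its average over exchangeable points is the idea behind conformal and soft-rank e-values [9,13].

The simplification offered here is to apply that normalization to a product of values of an arbitrary nonnegative function. Priors and Laplace transform estimates then drop out of the basic argument, consistent algorithms need no parameter to be tuned, and three values are no harder than two.

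## 2. Preliminary definitions

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $X$, let $s:X\to X$ be measurable, and let $\mathscr A$ be a nonempty class of measurable sets. In learning, $\mathscr A$ consists of the symmetric differences between the hypotheses and the target. Fix $m\ge2$ and $\varepsilon>0$. Write $P_m$ for the empirical measure of $X_1,\dots,X_m$, and $\nu g$ for $\int g\,d\nu$. Put

$$Z^A=\mathbf 1_A+\mathbf 1_A\circ s,\qquad \hat P(A)=\tfrac12P_mZ^A,\qquad p_j(A)=P(Z^A=j).$$

The *overlap* of $A$ is $p_2(A)=P(A\cap s^{-1}(A))$. If $s$ is measure preserving, then

$$PZ^A=2P(A),\qquad p_0(A)=1-2P(A)+p_2(A).\tag{2.1}$$

The *pattern* of $A$ on $x_1,\dots,x_n$ is the vector $(Z^A(x_i))_{i\le n}$. Let $\tilde N_{\mathscr A}(x_1,\dots,x_n)$ be the number of different patterns, and let $S(\mathscr A,n)$ be the largest number of subsets that $\mathscr A$ cuts out of $n$ points. A pattern is determined by the trace of $A$ on the points $x_i,s(x_i)$. Hence

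$$N:=E[\tilde N_{\mathscr A}(X_1,\dots,X_{m^2})]\le S(\mathscr A,2m^2),$$

and every bound below also holds with $S(\mathscr A,2m^2)$ in place of $N$. We assume that the suprema, counts and events that occur are measurable. This holds for countable classes and, after completion, for the permissible classes [7, Appendix C] used in [5].

Our proofs use the random probability measure

$$Q=\frac1mP_m+\Bigl(1-\frac1m\Bigr)P.$$

For comparison with [5] we also set

$$\varepsilon'=\frac{(m\varepsilon-1)(m-1)}{m^2},\qquad C(d,m^2)=4e^{4d^2+4d}S(\mathscr A,2m^4)e^{-2d^2m^2}.$$

Note that $\varepsilon'\le(1-1/m)\varepsilon$.

## 3. Bounds of type $C_1e^{-c_2m\varepsilon}$

The probability that a consistent algorithm returns a hypothesis with error above $\varepsilon$ is at most

$$U=\Pr\{\exists A\in\mathscr A:\ \hat P(A)=0,\ P(A)>\varepsilon\}.$$

This is the quantity estimated in [5, Section 3]. One theorem covers both zero and positive overlap.

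**Theorem 3.1.** *Let $s$ be measure preserving, and suppose that $p_2(A)\le\gamma<2\varepsilon$ for all $A\in\mathscr A$. Put $b=\max\{0,\,1-(1-1/m)(2\varepsilon-\gamma)\}$. Then*

$$U\le Nb^m\le Ne^{-(m-1)(2\varepsilon-\gamma)}.$$

For $\gamma=0$ this gives $U\le Ne^{2\varepsilon}e^{-2m\varepsilon}$. That is [5, Theorem 3.1], whose bound $2Ne^{2(1+\varepsilon)}e^{-2m\varepsilon}$ is larger by the factor $2e^2$.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $d\ge0$ and $\rho=\gamma+d$, and suppose that $m^2\rho\le(m\varepsilon-1)(m-1)$. Then*

$$U\le Ne^{-mf(m^2\rho)},\qquad\text{where}\quad f(k)=\frac{k}{m^2}+\frac{2((m\varepsilon-1)(m-1)-k)}{m^2-k}.$$

This implies [5, Theorem 3.2], whose bound is twice ours plus a correction term containing $C(d,m^2)$.

Both statements rest on the following lemma, in which $s$ need not preserve the measure and $0/0$ means $0$.

**Lemma 3.3.** *Let $\varphi:\{0,1,2\}\to[0,\infty)$ and $g_A=\varphi\circ Z^A$. Then*

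$$E\left[\sup_{A\in\mathscr A}\frac{g_A(X_1)\cdots g_A(X_m)}{(Qg_A)^m}\right]\le N.$$

**Proof.** Make $X_1,\dots,X_m$ the first column of an $m\times m$ i.i.d. array $(X_{ij})$, and let $R$ be the empirical measure of all $m^2$ entries. For each choice $\sigma\in\{1,\dots,m\}^m$ of one entry from each row, put

$$W_\sigma=\sup_{A}\frac{\prod_i g_A(X_{i\sigma_i})}{(Rg_A)^m}.$$

Write $W$ for the variable that corresponds to the first column.

For each $A$, expanding the product of the row means and applying the arithmetic–geometric mean inequality gives

$$\frac1{m^m}\sum_\sigma\prod_{i=1}^m g_A(X_{i\sigma_i})=\prod_{i=1}^m\Bigl(\frac1m\sum_{j=1}^mg_A(X_{ij})\Bigr)\le(Rg_A)^m.$$

So each ratio in the definition of $W_\sigma$ has average at most $1$ over $\sigma$. The ratio depends on $A$ only through its pattern on the array. Bounding the supremum by the sum over patterns, we see that the average of $W_\sigma$ is at most the number of patterns. All the $W_\sigma$ have the same expectation, because exchanging entries within rows changes neither $R$ nor the law of the array. Hence $E[W]\le N$.

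Now fix the first column, and let $E'$ denote integration over the other columns. Then $E'[Rg_A]=Qg_A$. Since $t\mapsto t^{-m}$ is convex on $(0,\infty)$, Jensen's inequality gives, for every $A$ with $\prod_i g_A(X_i)>0$,

$$\frac{\prod_ig_A(X_i)}{(Qg_A)^m}\le E'\left[\frac{\prod_ig_A(X_i)}{(Rg_A)^m}\right]\le E'[W].$$

For the other $A$ the left side is $0$. Take the supremum over $A$, and then the expectation. □

**Proof of Theorem 3.1.** Take $g_A=\mathbf 1_{\{Z^A=0\}}$. If $\hat P(A)=0$ and $P(A)>\varepsilon$, then every $g_A(X_i)$ equals $1$, and by (2.1)

$$0<Qg_A=1-\Bigl(1-\frac1m\Bigr)\bigl(2P(A)-p_2(A)\bigr)\le b.$$

If $b=0$, no such $A$ exists. Otherwise the supremum in Lemma 3.3 is at least $b^{-m}$ whenever one exists, and Markov's inequality gives $U\le Nb^m$. The second bound follows from $1-x\le e^{-x}$. □

**Proof of Corollary 3.2.** We may assume $\varepsilon<1$, since otherwise $U=0$. Then $\rho\le\varepsilon'<1$. With $y=2(\varepsilon'-\rho)/(1-\rho)$ we have $f(m^2\rho)=\rho+y$, and

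$$1-\Bigl(1-\frac1m\Bigr)(2\varepsilon-\gamma)\le1-2\varepsilon'+\rho=(1-\rho)(1-y)\le e^{-\rho-y}.$$

Thus $b\le e^{-f(m^2\rho)}$. □

## 4. Bounds of type $C_1e^{-c_2m\varepsilon^2}$

We now drop consistency and estimate the tail of

$$D=\sup_{A\in\mathscr A}|\hat P(A)-P(A)|.$$

### 4.1. Preliminaries

For a law $p=(p_0,p_1,p_2)$ on $\{0,1,2\}$ with mean $\mu_p$, put

$$\psi_p(\theta)=\ln\sum_jp_je^{\theta(j-\mu_p)},\qquad \Lambda_p^*(x)=\sup_{\theta\in\mathbb R}\{\theta(x-\mu_p)-\psi_p(\theta)\}.$$

Thus $\Lambda_p^*$ is the usual rate function. We have $\psi_p(0)=\psi_p'(0)=0$, and $\psi_p''(\theta)$ is the variance of the *tilted law*, whose weights are proportional to $p_je^{\theta j}$. In particular $\psi_p$ is convex and nonnegative. If $p$ is carried by an interval of length $w$, that variance is at most $w^2/4$. Integrating twice gives Hoeffding's estimate [4]

$$\psi_p(\theta)\le w^2\theta^2/8.\tag{4.1}$$

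**Lemma 4.1.** *Let $h$ map $\{0,1,2\}$ into itself, put $Y^A=h\circ Z^A$, and let $q(A)$ be the law of $Y^A$ under $Q$. For all real $\theta$ and $c$,*

$$\Pr\Bigl\{\exists A:\ \theta\Bigl(1-\frac1m\Bigr)(P_m-P)Y^A-\psi_{q(A)}(\theta)\ge c\Bigr\}\le Ne^{-mc}.$$

**Proof.** For $g_A=e^{\theta Y^A}$, the ratio in Lemma 3.3 equals

$$\exp\bigl(m[\theta(P_m-Q)Y^A-\psi_{q(A)}(\theta)]\bigr).$$

Since $P_m-Q=(1-1/m)(P_m-P)$, the claim is Markov's inequality. □

**Corollary 4.2.** *If the values of $h$ lie in an interval of length $w>0$, then for $u>0$,*

$$\Pr\Bigl\{\sup_A|(P_m-P)Y^A|\ge u\Bigr\}\le2Ne^{-2(m-2)u^2/w^2}.$$

**Proof.** Let $0<v<u$ and $t=(1-1/m)v$. On the event in question, some $A$ has $|(P_m-P)Y^A|\ge v$. By (4.1), the event of Lemma 4.1 then occurs with $c=2t^2/w^2$ for one of the two values $\theta=\pm4t/w^2$. Use $m(1-1/m)^2\ge m-2$ and let $v\uparrow u$. □

### 4.2. The exponential term

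In this subsection $s$ is measure preserving, so that $(P_m-P)Z^A=2(\hat P(A)-P(A))$.

#### 4.2.1. No overlap and complete covering

**Theorem 4.3.** *Suppose that, almost surely, $Z^A(X_i)\in\{0,1\}$ for all $A$ and $i$; or that the same holds with $\{1,2\}$ in place of $\{0,1\}$. Then*

$$\Pr\{D\ge\varepsilon\}\le2Ne^{16\varepsilon^2}e^{-8m\varepsilon^2}.$$

**Proof.** Take $h(j)=\min(j,1)$ in the first case and $h(j)=\max(j,1)$ in the second. Almost surely, $(P_m-P)Y^A=(P_m-P)Z^A$ for all $A$. Apply Corollary 4.2 with $w=1$ and $u=2\varepsilon$. □

This gives [5, Theorems 4.4 and 4.9], whose bounds are larger by the factor $2e^{16\varepsilon}$.

#### 4.2.2. Small overlap

The exponent in this case is

$$I_\rho(\varepsilon)=\inf\{\Lambda_p^*(x):\ p_2\le\rho,\ |x-\mu_p|\ge2\varepsilon\}.$$

It is nonincreasing in $\rho$ and nondecreasing in $\varepsilon$.

**Theorem 4.4.** *If $p_2(A)\le\beta$ for all $A\in\mathscr A$, then*

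$$\Pr\{D>\varepsilon\}\le2N\exp\bigl(-mI_{\beta+1/m}((1-1/m)\varepsilon)\bigr).$$

We use the minimax theorem [11] in the following form. Let $K$ and $L$ be nonempty convex subsets of Euclidean spaces, with $K$ compact. Let $\Phi:K\times L\to\mathbb R$ be continuous, convex in its first variable and concave in its second. Then $\sup_L\inf_K\Phi=\inf_K\sup_L\Phi$, the value $+\infty$ being allowed.

**Proof.** Let $h$ be the identity. We show that, for every $\rho\ge0$,

$$\Pr\{\exists A:\ |\hat P(A)-P(A)|>\varepsilon,\ q_2(A)\le\rho\}\le2Ne^{-mI_\rho((1-1/m)\varepsilon)}.\tag{4.2}$$

This suffices, because $q_2(A)\le\beta+1/m$ always holds by the definition of $Q$.

Put $t=2(1-1/m)\varepsilon$, $K=\{p:p_2\le\rho\}$, $L=[0,\infty)$ and

$$\Phi(p,\theta)=\theta t-\psi_p(\theta)=\theta(\mu_p+t)-\ln\sum_jp_je^{\theta j}.$$

This function is continuous, convex in $p$ and concave in $\theta$. It is negative for $\theta<0$ and zero for $\theta=0$. Hence $\sup_L\Phi(p,\cdot)=\Lambda_p^*(\mu_p+t)\ge I_\rho(t/2)$ for $p\in K$.

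Given $c<I_\rho(t/2)$, the minimax theorem supplies a single $\theta\ge0$ with $\Phi(p,\theta)\ge c$ for all $p\in K$. Lemma 4.1 with this $\theta$ bounds the probability of an upward deviation in (4.2) by $Ne^{-mc}$. For downward deviations, use $\Phi(p,\theta)=-\theta t-\psi_p(\theta)$ and $L=(-\infty,0]$. Add the two bounds and let $c\uparrow I_\rho(t/2)$. □

**Corollary 4.5** (the bound of [5, Theorem 4.5])**.** *Under the same hypothesis, for every $d>0$,*

$$\Pr\{D>\varepsilon\}\le4S(\mathscr A,2m^2)e^{-mI_{\beta+d}(\varepsilon')}+C(d,m^2)e^{-2m\varepsilon^2+4\varepsilon+4\varepsilon^2}.$$

**Proof.** For $d\ge1/m$, the first term alone is at least the bound of Theorem 4.4. The remaining values of $d$ are checked in Appendix A. □

The exponent has an explicit lower bound.

**Theorem 4.6.** *For $\rho\ge0$ and $\varepsilon>0$,*

$$I_\rho(\varepsilon)\ge\frac{8\varepsilon^2}{1+8\rho e^{16\varepsilon}}.$$

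*In particular, if $\lambda>0$ and $\rho\le\lambda e^{-16}/64$, then $I_\rho(\varepsilon)\ge(8-\lambda)\varepsilon^2$ for every $\varepsilon>0$.*

**Proof.** Let $p_2\le\rho$ and $\kappa=1+8\rho e^{16\varepsilon}$. For $|\theta|\le8\varepsilon$, the tilted law gives the point $2$ a mass $r\le p_2e^{2|\theta|}\le\rho e^{16\varepsilon}$. Its variance is at most its second moment about $1/2$, which is $1/4+2r\le\kappa/4$. Hence $\psi_p(\theta)\le\kappa\theta^2/8$ for these $\theta$.

If $|x-\mu_p|\ge2\varepsilon$, choose $\theta=\pm8\varepsilon/\kappa$ with the sign of $x-\mu_p$. This gives $\Lambda_p^*(x)\ge8\varepsilon^2/\kappa$.

For $\varepsilon\le1$, the last assertion follows from $8/\kappa\ge8-64\rho e^{16}$. For $\varepsilon>1$, every admissible $x$ lies outside $[0,2]$, so $I_\rho(\varepsilon)=\infty$. □

This proves [5, Theorem 4.6] with a threshold that does not depend on $\varepsilon$. Inserting it into Corollary 4.5 gives [5, Corollary 4.7].

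## 5. Relaxing measure preservation

Lemma 3.3 and Corollary 4.2 hold for every measurable $s$. They therefore also yield [5, Theorems 5.1 and 5.2], with smaller constants.

**Theorem 5.1.** *Suppose that, almost surely, $Z^A(X_i)\in\{0,1\}$ for all $A$ and $i$.*

*(a) If $\rho>0$, and $P(A)>\varepsilon$ implies $P(s^{-1}(A))>\rho\varepsilon$ for all $A\in\mathscr A$, then*

$$U\le Ne^{-(m-1)(1+\rho)\varepsilon}.$$

*(b) If $|P(A)-P(s^{-1}(A))|\le\rho<2\varepsilon$ for all $A\in\mathscr A$, then*

$$\Pr\{D\ge\varepsilon\}\le2Ne^{-8(m-2)(\varepsilon-\rho/2)^2}.$$

**Proof.** (a) If $P(A)>\varepsilon$, then $1-p_0(A)=P(A)+P(s^{-1}(A))>(1+\rho)\varepsilon$. The proof of Theorem 3.1 therefore applies with $(1+\rho)\varepsilon$ in place of $2\varepsilon-\gamma$.

(b) Here $|PZ^A-2P(A)|\le\rho$, so $D\ge\varepsilon$ implies $\sup_A|(P_m-P)Z^A|\ge2\varepsilon-\rho$. Apply Corollary 4.2 with $h(j)=\min(j,1)$ and $w=1$. □

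The assumption of [5, Theorem 5.2] is $|P(A)-P(s^{-1}(A))|\le\rho P(s^{-1}(A))$, which implies that of (b).

## 6. Open problems and conclusions

Lemma 3.3 turns a product estimate for one set into an estimate for the whole class. The price is the factor $N$ and the replacement of $P$ by $Q$. Since $Q$ moves no probability by more than $1/m$, an assumption on the true overlap can be used directly.

The proof does not depend on the number of values of $Z^A$, so it also applies to several side information maps. Suppose that $s_1,\dots,s_r$ preserve $P$ and that $A,s_1^{-1}(A),\dots,s_r^{-1}(A)$ are always disjoint. Define $U$ and $N$ using $Z^A=\mathbf 1_A+\sum_l\mathbf 1_A\circ s_l$. Then $p_0(A)=1-(r+1)P(A)$, and the proof of Theorem 3.1 gives $U\le Ne^{-(m-1)(r+1)\varepsilon}$. This is the behavior suggested by an example in [5, Section 6].

As $\varepsilon\to0$, the coefficient of $\varepsilon^2$ in Theorem 4.6 tends to $8/(1+8\rho)$. This is the leading term of the lower bound proposed on numerical grounds in [5, Remark 4.8]. We do not settle the next term of that proposal.

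## Appendix A. Proof of Corollary 4.5 for $d<1/m$

Put $u=md<1$. We may assume $\varepsilon<1$, because $D\le1$. By (4.2) with $\rho=\beta+d$, the sets with $q_2(A)\le\beta+d$ contribute at most the first term of the bound. It remains to treat the event $B$ that some $A$ has both $|\hat P(A)-P(A)|>\varepsilon$ and $q_2(A)>\beta+d$.

Since $q_2(A)-p_2(A)=m^{-1}(P_m-P)\mathbf 1_{\{Z^A=2\}}$, such a set satisfies

$$|(P_m-P)Z^A|>2\varepsilon\qquad\text{and}\qquad(P_m-P)\mathbf 1_{\{Z^A=2\}}>u.$$

Apply Corollary 4.2 to the first condition with $w=2$ and to the second with $w=1$. With $v=\max(\varepsilon,u)$, the better of the two bounds is $\Pr(B)\le2Ne^{-2(m-2)v^2}$. Moreover,

$$(m-2)v^2\ge(m-2)\varepsilon^2+u^2-2\varepsilon-2d.$$

For $m\ge3$ this follows from $(m-2)v^2\ge(m-3)\varepsilon^2+u^2$ and $\varepsilon^2\le2\varepsilon$. For $m=2$ it follows from $u^2\le u=2d$. Therefore

$$\Pr(B)\le2Ne^{4d-2d^2m^2}e^{-2m\varepsilon^2+4\varepsilon+4\varepsilon^2}\le C(d,m^2)e^{-2m\varepsilon^2+4\varepsilon+4\varepsilon^2},$$

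because $N\le S(\mathscr A,2m^4)$. □

**Remark A.1.** The display in [5, Theorem 4.5] reaches its final bound through an intermediate expression with no correction term, in which the infimum is printed over laws with $p_2\le\beta$. Read literally, that expression is not an upper bound.

To see this, let $P$ be uniform on $[0,1)$, $s(x)=x+1/2\bmod1$, $m=10$ and $\varepsilon=0.9$, and let $\mathscr A$ consist of the sets with at most $20$ points. We may take $\beta=0$. The set of all $X_i$ and $s(X_i)$ shows that $D=1$ surely. But $2\varepsilon'=1.44>1$, so $I_0(\varepsilon')=\infty$ and the intermediate expression is $0$.

If the infimum is instead read over the empirical laws of the enlarged sample, the expression is the auxiliary estimate [5, Corollary 4.3], which our proof does not need. The final bound is unaffected: Corollary 4.5 proves it as printed.
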